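# The Cost of Unknown Units in the Separation Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a point of a convex set $S\subset\mathbb R^n$ that is accessible only through a separation oracle. Freund and Vera relate the number of oracle calls to the aspect ratio of $S$, which depends on the units of the variables. We study how far their bounds can be improved when the aspect ratio is measured in favorable units that the algorithm does not know.

Suppose that $S$ has aspect ratio at most $A\ge4$ after each variable is rescaled by its own unknown factor in $[1/\kappa,\kappa]$. For $A\ge n\ge2$ and every $\kappa\ge1$, the optimal number of calls, deterministic or randomized, is
$$\Theta\big(\min\{\,n\ln(A\kappa),\ n^2\ln(A\ln(e\kappa))\,\}\big).$$
In this range the hidden roundness of $S$ saves at most a constant factor until $\kappa$ reaches $A^n$. From there on the complexity is quadratic in the dimension, even with unlimited time and memory. For every $n\ge2$ and $A\ge4$, and all sufficiently large $\kappa$, the complexity is $\Theta(n\min\{n,A^2\}\ln\ln\kappa)$. We also obtain a tight quadratic bound for linear inequalities in terms of a componentwise condition number $C\ge n$ and a data range $W\ge C^5$.

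## 1 Introduction, Motivation, and Discussion

Our subject is the problem
$$\text{find a point } x\in S, \tag{1}$$
where $S\subset\mathbb R^n$ is convex. Given a query $\hat x$, a separation oracle either confirms that $\hat x\in S$ or returns an open halfspace that contains $S$ and excludes $\hat x$. An algorithm solves (1) when it queries a point of $S$. Only oracle calls are counted.

Take the origin as the reference point, and suppose that $S\cap B(0,R)$ contains a ball of radius $r$. Freund and Vera [4] show that (1) can be solved without knowledge of $R$ or $r$. Their lifting, combined with the method of centers of gravity, uses
$$O\big(\ln n+n\ln(1/r+R/r)+\ln(1+R)\big) \tag{2}$$
calls. They also prove lower bounds of order $\ln(R/r)$, $\ln\ln R$ and $\ln\ln(1/r)$. They note that (2) changes with the unit of length, and they ask for lower bounds that exploit the dimension.

When each variable has its own unit, the aspect ratio $R/r$ itself depends on the units.

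**Example 1.1.** *Let $S=[1,3]\times[10^{12},3\cdot10^{12}]$. Every admissible ratio $R/r$ exceeds $10^{12}$. After a change of unit in the second variable the set is $[1,3]^2$, which admits $R/r=1+2\sqrt2<4$.*

Let $A$ be the aspect ratio in the best units. An algorithm that knows those units needs $O(n\ln A)$ calls. Since a unit can be described by its exponent, one might hope to replace (2) by $O(n\ln A)$ plus a doubly logarithmic charge for finding the units. We show that this is impossible, and we determine what can be achieved.

### 1.1 Discussion of Main Results

Let $\mathcal S(n,A,\kappa)$ be the family of convex sets $S\subset\mathbb R^n$ for which there is a diagonal matrix $D$ with $1/\kappa\le D_{ii}\le\kappa$ such that
$$D^{-1}S\cap B(0,A)\ \text{ contains a ball of radius }1. \tag{3}$$
Throughout, $n\ge2$, $A\ge4$, $\kappa\ge1$, and
$$\mu:=\min\{n,A^2\},\qquad F:=\min\big\{\,n\ln(A\kappa),\ \ n\mu\ln(A\ln(e\kappa))\,\big\}.$$
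Our main result, Corollary 3.1, is that the deterministic and randomized complexities of this family are both $\Theta(F)$, provided that
$$A\ge n\qquad\text{or}\qquad \ln\kappa\ge n^{2n/\mu}. \tag{4}$$
It contains the following three cases.

| Range | Optimal number of calls |
|---|---|
| $A\ge n$ and $\kappa\le A^n$ | $\Theta(n\ln(A\kappa))$ |
| $A\ge n$ and $\kappa\ge A^n$ | $\Theta(n^2\ln A+n^2\ln\ln\kappa)$ |
| $A\ge4$, and $\kappa$ large in terms of $n$ and $A$ | $\Theta(n\min\{n,A^2\}\ln\ln\kappa)$ |

In the first range the method behind (2) is already optimal, although it makes no use of the roundness of $D^{-1}S$. In the second range the dependence on $\kappa$ becomes doubly logarithmic, but the coefficient of $\ln A$ is $n^2$. Taking $\kappa=A^n$ and letting $A\to\infty$ rules out every bound of the form $o(n^2)\ln A+f(n)\ln\ln\kappa$, whatever the function $f$.

The third range includes $A=4$, the value used in the doubly logarithmic lower bounds of [4]. With separate units, the coefficient of the double logarithm at that aspect ratio is of order $n$.

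The quadratic bound is not explained by the number of possible answers. For $A\ge n$, every set in the family contains a floating-point vector with $O(\ln(A\ln(e\kappa)))$ bits per coordinate. To obtain one, round coordinate $i$ of the center of the ellipsoid given by (3) to a multiple of $e^{\lfloor\ln D_{ii}\rfloor}/\sqrt n$. In the second range, therefore, $\Omega(n)$ calls are needed for each bit of the answer.

The third notion studied in [4] is conditioning, and it too has a version that does not depend on units. Call a finite system $Gx\ge g$ *$\delta$-stable* if it remains feasible whenever each entry of $(G,g)$ is changed by at most $\delta$ times its absolute value. Let $\mathcal P(n,C,W)$ consist of the $1/C$-stable systems in $n$ variables whose nonzero entries have absolute values in $[1,W]$. Here the data are hidden, and the oracle returns a violated inequality. For $C\ge n$ and $W\ge C^5$ we prove that the complexity is
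$$\Theta\big(n^2\ln(C\ln W)\big).$$

For a known norm and bounding ball, the classical bounds are due to Nemirovsky and Yudin [8]. Obozov and Gasnikov [9] give the order $1+n\ln(1+A^2/n)$ across all dimensions, including for randomized algorithms. Superlinear lower bounds are known when memory is restricted [2] or the oracle reports only membership [12]. We impose neither restriction. Quadratic bounds also occur in learning threshold functions from counterexamples [7], but there the number of disjoint solution sets is itself $2^{\Omega(n^2)}$.

Several of our tools are borrowed. The algorithms combine centerpoint queries [1, 10] with weighted majority [6]; Helly numbers play a similar role in online learning in [5]. The lower bound uses bisection on an exponential scale, which [4] attributes to Nemirovsky, and an oracle that reveals hidden bits up to the first wrong guess, as in [3, 9]. The new step in the lower bound is a family of inequalities that lets the oracle run many decoy searches and then reuse their variables. The new step in the upper bound is to read most of the units from the normals that the oracle returns.

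Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 describes what remains open.

**Notation.** Norms are Euclidean, $B(z,r)$ is a closed ball, and absolute values of vectors and matrices are taken entrywise. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. An instance is a set together with an oracle for it. For a family of instances, $N_{\rm det}$ is the least $T$ such that some deterministic algorithm solves each instance within $T$ calls. We define $N_{\rm rand}$ likewise for randomized algorithms that succeed with probability at least $1/2$ on each instance. Thus $1\le N_{\rm rand}\le N_{\rm det}$.

## 2 Upper Bounds on Complexity of (1) via Weighted Centerpoints

We use the centerpoint theorem [10], see also [1]: for every Borel probability measure on $\mathbb R^n$ there is a point such that each closed halfspace containing it has measure at least $1/(n+1)$.

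A *cut* for $S$ is an open halfspace containing $S$. A *rule* assigns a point of $\mathbb R^n$ to every finite list of open halfspaces. Along a list $H_1,\dots,H_T$, the rule *errs* at step $s$ if the point it assigns to $H_1,\dots,H_{s-1}$ lies outside $H_s$.

**Lemma 2.1.** *Let a finite or countable set of rules be given, with positive weights of sum at most $1$. There is a deterministic algorithm with the following property. Suppose that along every finite list of cuts for $S$, some rule of weight at least $\pi$ errs at most $M$ times. Then the algorithm solves (1) within*
$$1+2(n+1)\big(M+\ln(1/\pi)\big)$$
*calls. The rule may depend on the list.*

**Proof:** Place the current weight of each rule at the point it proposes, and query a centerpoint of the resulting normalized measure. If a cut is returned, halve the weight of every rule that errs.

The complement of the cut is a closed halfspace containing the query. The total weight is therefore multiplied by at most $1-1/(2n+2)$. After $T$ unsuccessful calls we have $\pi2^{-M}\le e^{-T/(2n+2)}$, which gives the bound. ∎

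**Theorem 2.1.** *There is a deterministic algorithm, given only $n$, that solves (1) for every $S\in\mathcal S(n,A,\kappa)$ within*
$$O\Big(\min\big\{\,n\ln(A\kappa),\ \ n^2\ln(nA)+n\mu\ln(A\ln(e\kappa))\,\big\}\Big)$$
*calls.*

**Proof:** The first bound is (2) with $R=A\kappa$ and $r=1/\kappa$. We construct an algorithm attaining the second bound; alternating the two algorithms then proves the theorem.

*The rules.* For positive integers $a,\ell$, put $M=\min\{n,4a^2\}$. A rule of type $(a,\ell)$ is specified by integers
$$q_1,\dots,q_M\in[-\ell,\ell],\qquad t_1,\dots,t_n\in[1,M],\qquad c_1,\dots,c_n\in[-22a^2n,22a^2n].$$
The rule records the inward unit normals $h^1,h^2,\dots$ of the halfspaces at which it has erred. It proposes the point with coordinates
$$x_i=\frac{c_i\,e^{q_{t_i}}}{8an\,h^{t_i}_i} \tag{5}$$
if $h^{t_i}$ has been recorded and $h^{t_i}_i\ne0$, and $x_i=0$ otherwise.

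There are at most $(3\ell)^M(45a^2n^2)^n$ rules of this type. Let them share the weight $1/(2a\ell)^2$ equally. The total weight over all types is less than $1$.

*A rule with few errors.* By (3), $S$ contains $y+DB(0,1)$, where $y=Dz$ and $\|z\|\le A$. Take $a=\lceil A\rceil$ and $\ell=\lceil\ln(e\kappa)\rceil$, and fix a finite list of cuts for $S$. We choose the integers of a rule while passing through this list.

We maintain a set $J$ of coordinates, initially empty, such that the proposed point satisfies
$$|x_i-y_i|\le\frac{D_{ii}}{4\sqrt n}\quad(i\in J),\qquad x_i=0\quad(i\notin J). \tag{6}$$
Suppose that the $s$-th error occurs at a cut with inward unit normal $h$. Define
$$J_s:=\Big\{i\notin J:\ D_{ii}|h_i|\ge\frac{\|Dh\|}{4a\sqrt n}\Big\}.$$
The cut contains $y+DB(0,1)$ and excludes $x$, so $\|Dh\|\le h^T(y-x)$. Split this inner product over $J$, $J_s$ and the remaining coordinates. By (6), the Cauchy–Schwarz inequality and $\sum_i|z_i|\le a\sqrt n$,
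$$\|Dh\|\le\|Dh\|\Big(\frac14+\|z_{J_s}\|+\frac14\Big).$$
Hence $\|z_{J_s}\|\ge1/2$. The sets $J_1,\dots,J_s$ are thus nonempty, and they are disjoint. It follows that $s\le\min\{n,4a^2\}=M$.

Set $q_s=\lfloor\ln\|Dh\|\rfloor$, which lies in $[-\ell,\ell]$. For $i\in J_s$, set $t_i=s$ and let $c_i$ be an integer nearest to $8an\,h_iy_ie^{-q_s}$. Since $|h_iy_i|\le a\|Dh\|\le ae^{q_s+1}$, we have $|c_i|\le8ea^2n+1/2\le22a^2n$. The value (5) satisfies
$$|x_i-y_i|\le\frac{\|Dh\|}{16an|h_i|}\le\frac{D_{ii}}{4\sqrt n}.$$
So (6) continues to hold when $J_s$ is added to $J$.

At the end of the list, put $t_i=1$ and $c_i=0$ for $i\notin J$, and set the unused $q_s$ to zero. The resulting rule proposes exactly the points just described, and so errs at most $M$ times. Its weight $\pi$ satisfies
$$\ln(1/\pi)\le M\ln(3\ell)+n\ln(45a^2n^2)+2\ln(2a\ell).$$
Since $M=O(\mu)$, Lemma 2.1 gives the second bound. ∎

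Observe that a rule guesses only $O(\mu)$ exponents $q_s$, although there are $n$ unknown units. A cut that involves many coordinates substantially also reveals their relative units.

We turn to conditioning. Rohn and Kreslová [11] prove that if the entries of a finite system of linear inequalities range independently over compact intervals, and every resulting system is feasible, then all these systems have a common solution. Consequently $Gx\ge g$ is $\delta$-stable if and only if some $y$ satisfies
$$Gy-g\ge\delta\,(|G||y|+|g|). \tag{7}$$

**Remark 2.1.** *Condition (7) is geometric. It implies that the solution set contains the box $\{x:|x-y|\le\delta|y|\}$. Conversely, containment of this box gives $Gy-g\ge\delta|G||y|$. Together with $|g|\le|G||y|+(Gy-g)$, this yields (7) with $\delta/(2+\delta)$ in place of $\delta$.*

**Theorem 2.2.** *If $C\ge n\ge2$ and $W\ge C^5$, then $N_{\rm det}(\mathcal P(n,C,W))=O(n^2\ln(C\ln W))$.*

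**Proof:** Put $\delta=1/C$ and $\beta=5nW/\delta$. Let $y$ satisfy (7), and write $\xi=(y,1)$. We first shorten the large gaps between the entries of $\xi$.

Sort the nonzero entries by absolute value. Split them into groups wherever the ratio of consecutive absolute values exceeds $\beta$. Multiply each group by a positive factor so that these ratios become exactly $\beta$, using the factor $1$ for the group of the last coordinate. The result is a vector $\xi'=(y',1)$ whose nonzero entries have absolute values in $[\beta^{-n},\beta^n]$.

We claim that $y'$ satisfies (7) with $\delta/2$. Let $h^T$ be a row of $(G,-g)$. If $|h|^T|\xi|=0$, there is nothing to prove. Otherwise let $J$ be the highest group on which $h$ is not identically zero, and put
$$s=\sum_{i\in J}|h_i\xi_i|,\qquad s'=\sum_{i\in J}|h_i\xi'_i|.$$
Since $s\ge\min_{i\in J}|\xi_i|$, the lower groups contribute at most $nWs/\beta=\delta s/5$ to $|h|^T|\xi|$. Likewise, they contribute at most $\delta s'/5$ to $|h|^T|\xi'|$.

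From (7) we get $\sum_{i\in J}h_i\xi_i\ge\frac45\delta s$. All of $J$ is multiplied by one factor, so the same inequality holds for $\xi'$ and $s'$. Therefore
$$h^T\xi'\ge\tfrac35\delta s'\ge\tfrac\delta2\,|h|^T|\xi'|,$$
as claimed.

By Remark 2.1, $y'$ stays feasible if the absolute value of each nonzero entry is rounded up to an integer power of $1+\delta/2$. The rounded point lies in a fixed grid $Y$ with $O(nC\ln\beta)$ values per coordinate, and $\ln|Y|=O(n\ln(C\ln W))$. Apply Lemma 2.1 with one constant rule of weight $1/|Y|$ for each point of $Y$, and with $M=0$. ∎

## 3 Lower Bounds on Complexity of (1) for Randomized Algorithms

Both lower bounds come from one random polyhedron. Its variables are arranged in pairs $(u_i,v_i)$. At the intended solution one pair is much larger than all the others, a second pair is much larger than the rest, and so on.

To learn whether a given pair is the largest, the algorithm has to complete a binary search for the ratio $v_i/u_i$. For every pair but one, that search is a decoy. The inequalities returned during a decoy search are satisfied through the size of the largest pair. They therefore leave the decoy pair free for an independent search at the next level.

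### 3.1 The Hard Instances

Let $k=\lfloor n/2\rfloor$, and name the first $2k$ coordinates $u_1,v_1,\dots,u_k,v_k$. Fix integers $1\le m\le k$ and $b\ge1$, and a real number $0<\varepsilon\le1/2$. Define
$$V=\exp(12\varepsilon2^b),\qquad Q=4k/\varepsilon,\qquad \Gamma=16QV.$$

Choose a uniformly random sequence $j_1,\dots,j_m$ of distinct elements of $\{1,\dots,k\}$, and put $I_t=\{1,\dots,k\}\setminus\{j_1,\dots,j_{t-1}\}$. Independently, choose independent uniform signs $\sigma_{t,i,s}\in\{-1,1\}$ for $t\le m$, $i\le k$ and $s\le b$. The signs determine thresholds
$$\tau_{t,i,s}=\exp\Big(6\varepsilon\Big(2^b+\sum_{s'<s}\sigma_{t,i,s'}2^{b-s'}\Big)\Big),\qquad s=1,\dots,b+1.$$
All thresholds lie in $[1,V]$. Summing a geometric series gives
$$\sigma_{t,i,s}\,\ln(\tau_{t,i,b+1}/\tau_{t,i,s})\ge6\varepsilon\qquad(s\le b). \tag{8}$$

For $t\le m$, $i\in I_t$ and $s\le b$, define the linear forms
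$$p_{t,i}(x)=\sum_{l\in I_t}(u_l-u_i),\qquad f_{t,i,s}(x)=p_{t,i}(x)+Q\,\sigma_{t,i,s}\,(v_i-\tau_{t,i,s}u_i).$$
Let $S$ be the solution set of the system
$$\begin{aligned}f_{t,i,s}(x)&\ge1&&(t\le m,\ i\in I_t,\ s\le b),\\ p_{t,i}(x)&\ge1&&(t\le m,\ i\in I_t\setminus\{j_t\}).\end{aligned} \tag{9}$$

To describe its geometry, put $U_t=\Gamma^{m+1-t}/\varepsilon$ for $t\le m+1$, and $\rho_t=\tau_{t,j_t,b+1}$ for $t\le m$. Let $y$ be the point with $(u_{j_t},v_{j_t})=(U_t,\rho_tU_t)$ for $t\le m$ and all other coordinates zero. Let $D_{ii}=\varepsilon y_i$ where $y_i\ne0$, and $D_{ii}=1$ elsewhere.

**Lemma 3.1.** *Every left-hand side in (9) is at least $2$ on the box $y+D[-1,1]^n$. Consequently (9) is $\varepsilon$-stable, and $S\in\mathcal S(n,A,\kappa)$ whenever*
$$A\ge1+\sqrt{2m}/\varepsilon\qquad\text{and}\qquad\ln\kappa\ge2m\ln\Gamma. \tag{10}$$

**Proof:** Fix $x$ in the box and a level $t$. We have $\frac12U_t\le u_{j_t}\le\frac32U_t$, while
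$$|u_l|\le\tfrac32U_{t+1},\qquad|v_l|\le\tfrac32VU_{t+1}\qquad(l\in I_t\setminus\{j_t\}).$$

Suppose first that $i\ne j_t$. Then $p_{t,i}(x)\ge\frac12U_t-3kU_{t+1}$ and $Q|v_i-\tau_{t,i,s}u_i|\le3QVU_{t+1}$. Whatever the signs, both $p_{t,i}(x)$ and $f_{t,i,s}(x)$ are at least
$$(8QV-3k-3QV)\,U_{t+1}\ge2.$$

Now suppose that $i=j_t$, and abbreviate $\sigma=\sigma_{t,i,s}$ and $\tau=\tau_{t,i,s}$. By (8), $\rho_t\ge(1+6\varepsilon)\tau$ if $\sigma=1$, and $\tau\ge(1+6\varepsilon)\rho_t$ if $\sigma=-1$. Since $\rho_t,\tau\ge1$, in both cases
$$\sigma(v_i-\tau u_i)\ge\big[(1+6\varepsilon)(1-\varepsilon)-(1+\varepsilon)\big]U_t\ge\varepsilon U_t.$$
Also $p_{t,i}(x)\ge-3kU_t$. Thus $f_{t,i,s}(x)\ge(Q\varepsilon-3k)U_t=kU_t\ge2$. This proves the first assertion.

In particular, each row $h^T$ of (9) satisfies $h^Ty-\varepsilon|h|^T|y|\ge2\ge1+\varepsilon$. This is (7) with $\delta=\varepsilon$.

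Finally, $D^{-1}S$ contains the unit ball centered at $D^{-1}y$, a point of norm $\sqrt{2m}/\varepsilon$. The diagonal entries of $D$ lie between $1$ and $V\Gamma^m\le\Gamma^{2m}$. ∎

We equip $S$ with the following oracle. Once the instance is drawn, its answer is a fixed function of the query.

> **Oracle for (9) at the query $\hat x$**
>
> For $t=1,\dots,m$, perform (a)–(c).
>
> (a) Let $i$ be the least index that maximizes $\hat u_i$ over $I_t$.
>
> (b) For $s=1,\dots,b$, let the *guess* be $+1$ if $\hat v_i>\tau_{t,i,s}\hat u_i$ and $-1$ otherwise. If the guess differs from $\sigma_{t,i,s}$, return the inequality $f_{t,i,s}(x)\ge1$ and stop.
>
> (c) If $i\ne j_t$, return the inequality $p_{t,i}(x)\ge1$ and stop.
>
> If all levels are completed, the query *passes*. Return the first violated inequality of (9), or confirm membership if there is none.

The choice in (a) ensures that $p_{t,i}(\hat x)\le0$. A wrong guess in (b) then gives $f_{t,i,s}(\hat x)\le0$. Hence every returned inequality is violated at $\hat x$, and the open halfspace on which its left-hand side exceeds its value at $\hat x$ is a valid answer. In particular, a query that does not pass lies outside $S$.

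**Lemma 3.2.** *For every randomized algorithm there is an instance (9), with the above oracle, that it solves within $kmb/240$ calls with probability less than $1/2$.*

**Proof:** By averaging, it suffices to prove the probability bound for a deterministic algorithm and the random instance. Put $T=kmb/240$. We may assume that $T\ge1$.

Follow the run up to its first passing query, and let $E$ be the event that this query is among the first $T$. We show that $\Pr(E)<1/2$.

Say that $i$ is *tried at level $t$* when the oracle reaches step (c) with these values. On $E$, let $\nu_t\ge1$ be the number of distinct indices tried at level $t$ up to and including the first trial of $j_t$. Put $w=km/30$. We split $E$ according to whether $\sum_t\nu_t\le w$.

*Few indices are tried.* Fix all the signs. On $E$, the vector $(\nu_1,\dots,\nu_m)$ determines $(j_1,\dots,j_m)$. Indeed, the run can be replayed by declaring the $\nu_t$-th distinct index tried at level $t$ to be $j_t$. Whenever the replay enters level $t$, it has already identified $j_1,\dots,j_{t-1}$, so it knows $I_t$ and can produce the oracle's answer.

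The number of positive integer vectors of length $m$ with sum at most $w$ is $\binom{\lfloor w\rfloor}{m}\le(ek/30)^m$. The number of equally likely sequences $(j_t)$ is
$$k(k-1)\cdots(k-m+1)\ge(k!)^{m/k}\ge(k/e)^m.$$
This part of $E$ therefore has probability at most $(e^2/30)^m<1/4$.

*Many indices are tried.* Now fix $(j_t)$, and expose each sign when the oracle first compares it with a guess. Both the identity of that sign and the guess are determined by the signs already exposed. The outcomes of these first comparisons are therefore independent fair coin tosses. If the sequence ends, extend it with further independent tosses.

Trying $i$ at level $t$ requires all $b$ signs $\sigma_{t,i,s}$ to be exposed. If $\sum_t\nu_t>w$, then at least $K=\lceil wb\rceil\ge8T\ge8$ signs are exposed. Every wrong guess ends a call, so on $E$ at most $T\le K/8$ of the first $K$ tosses are wrong guesses. By Hoeffding's inequality,
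$$\Pr\big(\mathrm{Bin}(K,\tfrac12)\le K/8\big)\le e^{-9K/32}<\tfrac14\qquad(K\ge8). \tag{11}$$
Adding the two probabilities completes the proof. ∎

### 3.2 Lower Bounds in Terms of Geometry and Conditioning

**Theorem 3.1.** *Let $n\ge2$, $A\ge4$ and $\kappa\ge1$. If $A\ge n$ or $\ln\kappa\ge n^2$, then*
$$N_{\rm rand}(\mathcal S(n,A,\kappa))=\Omega(F).$$

**Proof:** Put
$$L=\ln\kappa,\qquad\lambda=\ln(32nA),\qquad m_0=\min\Big\{k,\Big\lfloor\frac{(A-1)^2}{8}\Big\rfloor\Big\},\qquad\varepsilon=\frac{\sqrt{2m_0}}{A-1}.$$
Then $m_0\ge\max\{1,\mu/29\}$, $\varepsilon\le1/2$, $\lambda>5.5$, and $3A/(4\sqrt n)\le1/\varepsilon\le A$.

When $L\ge100\lambda$, choose
$$m=\min\Big\{m_0,\Big\lfloor\frac{L}{100\lambda}\Big\rfloor\Big\},\qquad X=\frac{L}{48m\varepsilon},\qquad b=\lfloor\log_2X\rfloor.$$
We have $X\ge2\lambda/\varepsilon$, and hence
$$X\ge22,\qquad X\ge A/\sqrt n,\qquad b\ge\tfrac12\ln X. \tag{12}$$
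The first condition in (10) holds because $m\le m_0$. The second holds because
$$2m\ln\Gamma=2m\big(12\varepsilon2^b+\ln(64k/\varepsilon)\big)\le L/2+2m\lambda\le L.$$
Since $k\ge n/3$, Lemmas 3.1 and 3.2 give
$$N_{\rm rand}=\Omega(nm\ln X)\qquad\text{whenever }L\ge100\lambda. \tag{13}$$
There are four cases.

*Case 1: $L\ge100m_0\lambda$.* Here $m=m_0$ and $X\ge L/(12n)$. Either hypothesis of the theorem, together with (12), gives $n\le X^2$. It follows that $A\le X^2$ and $1+L\le1+12X^3\le X^4$. Thus $\ln(A\ln(e\kappa))\le6\ln X$, and (13) gives $\Omega(n\mu\ln(A\ln(e\kappa)))$.

*Case 2: $A\ge n$ and $100\lambda\le L<100m_0\lambda$.* Here $m\ge L/(200\lambda)$, $\lambda\le5\ln A$ and $X\ge\sqrt A$. So (13) gives $\Omega(nL)$. This is $\Omega(n\ln(A\kappa))$ because $L\ge\ln A$.

*Case 3: $A\ge n$ and $L<100\lambda$.* Here $\ln(A\kappa)\le501\ln A$, so the classical bound $\Omega(n\ln A)$ for known units suffices. We recall its proof. If $A<16$, then $F$ is bounded and $N_{\rm rand}\ge1$ is enough. Otherwise put $b=\lfloor\frac12\log_2A\rfloor-1\ge1$, draw $nb$ independent signs, and define
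$$\tau_{i,s}=\sum_{s'<s}\sigma_{i,s'}2^{b+1-s'},\qquad z_i=\tau_{i,b+1}.$$
The ball $S=B(z,1)$ lies in $B(0,A)$ and satisfies $\sigma_{i,s}(x_i-\tau_{i,s})\ge1$ for all $i$ and all $s\le b$.

The oracle examines the pairs $(i,s)$ in lexicographic order, guesses $+1$ exactly when $\hat x_i>\tau_{i,s}$, and returns the corresponding inequality at the first wrong guess. If no guess is wrong, it gives any valid answer. A query with no wrong guess requires all $nb$ signs to be exposed. The argument leading to (11) therefore gives $N_{\rm rand}>nb/8=\Omega(n\ln A)$.

*Case 4: $A<n$ and $L<100m_0\lambda$.* The hypothesis gives $n^2\le L\le50n\ln(32n^2)$. Thus $n$, $A$, $L$ and $F$ are bounded by absolute constants, and $N_{\rm rand}\ge1$ is enough. ∎

**Theorem 3.2.** *If $C\ge n\ge2$ and $W\ge C^5$, then $N_{\rm rand}(\mathcal P(n,C,W))=\Omega(n^2\ln(C\ln W))$.*

**Proof:** If $C\ln W<120$, the claimed bound is $O(1)$ and there is nothing to prove. Otherwise take
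$$m=k,\qquad\varepsilon=1/C,\qquad b=\lfloor\log_2(C\ln W/60)\rfloor\ge1.$$
Then $V\le W^{1/5}$, and (9) is $1/C$-stable by Lemma 3.1.

The coefficient of $u_i$ in $f_{t,i,s}$ has absolute value between $Q-k\ge1$ and $QV+k$. Every other nonzero entry of (9) has absolute value $1$, $|I_t|-1$ or $Q$. All these values lie between $1$ and
$$2QV\le4C^2V\le C^4W^{1/5}\le W.$$
So the system belongs to $\mathcal P(n,C,W)$. Lemma 3.2 gives $N_{\rm rand}>k^2b/240=\Omega(n^2\ln(C\ln W))$. ∎

**Corollary 3.1.** *Let $n\ge2$.*

*(i) If $A\ge4$, $\kappa\ge1$ and (4) holds, then $N_{\rm det}$ and $N_{\rm rand}$ for $\mathcal S(n,A,\kappa)$ are both $\Theta(F)$.*

*(ii) If $C\ge n$ and $W\ge C^5$, then $N_{\rm det}$ and $N_{\rm rand}$ for $\mathcal P(n,C,W)$ are both $\Theta(n^2\ln(C\ln W))$.*

**Proof:** Since $\mu\le n$, condition (4) implies the hypothesis of Theorem 3.1. It remains to absorb the term $n^2\ln(nA)$ in Theorem 2.1. If $A\ge n$, this term is at most $2n\mu\ln A$. If $A<n$, it is at most $2n^2\ln n$, which by (4) is at most $n\mu\ln\ln\kappa$. This proves (i). Part (ii) combines Theorems 2.2 and 3.2. ∎

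To obtain the first two rows of the table in Section 1.1, let $A\ge n$ and $L=\ln\kappa$. If $L\le n\ln A$, then $\ln(A\kappa)\le2n\ln A$, so the first term of $F$ gives its order. If $L\ge n\ln A$, then
$$n\ln(A(1+L))\le n\ln A+n\ln n+L\le3L,$$
so the second term does. The third row follows by letting $\kappa$ grow with $n$ and $A$ fixed.

## 4 Discussion and Further Questions

### 4.1 On Small Aspect Ratios

When (4) fails, we do not determine the complexity up to a constant factor. The remaining uncertainty is additive. For all $n\ge2$, $A\ge4$ and $\kappa\ge1$, Theorems 2.1 and 3.1 give
$$N+n^2\ln n=\Theta(F+n^2\ln n),$$
where $N$ is either complexity. This is because $F=O(n^2\ln n)$ whenever the hypothesis of Theorem 3.1 fails.

The most interesting unresolved case is $A=4$ with $\ln\kappa=n^2$, where our bounds are $\Omega(n\ln n)$ and $O(n^2\ln n)$. Does a constant aspect ratio already force quadratically many calls at this value of $\kappa$?

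### 4.2 On Fewer Units and Arithmetic Cost

Our lower bounds use many independent units. They do not apply to the subfamily in which $D$ is a multiple of the identity, which is the setting of the lower bounds in [4]. It would be useful to know the complexity when the variables fall into a prescribed number of groups, each sharing one unknown unit.

Our upper bounds count oracle calls only. Lemma 2.1 asks for centerpoints of very large collections of rules, and we make no claim about the arithmetic needed to compute them. The lower bounds hold however that arithmetic is charged.
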